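\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{Near-Optimal Age of Information in Large Networks with Hidden Timestamps and Log-Concave Renewal Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station (BS) schedules $N$ sources, at most $K$ per slot, over unreliable links and forwards their packets to remote destinations. Packets are generated by independent renewal processes. The BS cannot read timestamps. It sees whether a packet is a repeat, and its acknowledgments are delayed or absent. For this model, Zhao and Kadota gave a Max-Weight policy with an Age of Information (AoI) optimality ratio that is at least 3 and grows without bound with the variability of the traffic.

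For every $\varepsilon>0$, we construct a policy whose weighted AoI is at most $1+\varepsilon$ times that of the best policy with the same information, plus a constant number of slots. This constant and the exponent of the polynomial running time depend only on $\varepsilon$, the smallest end-to-end reliability, and a roughness parameter of the inter-generation laws, which is at most 1 for every log-concave law. With bounded roughness, reliabilities bounded away from zero and comparable weights, the ratio can thus be made arbitrarily close to 1 once $N/K$ is large, uniformly over generation rates and delays. The constants are far too large for practical use. We also show that Max-Weight is 3-optimal in every network of the model.
\end{abstract}

\section{Introduction}

The Age of Information (AoI) at a destination is the time since its freshest packet was generated. A scheduler would like to poll each source just after it generates a packet, and to stop once that packet is delivered. A base station (BS) in the middle of a network may see neither event.

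We study the model of Zhao and Kadota~\cite{ZK}. Each of $N$ sources generates packets according to a renewal process with inter-generation period $X_i$ and rate $\lambda_i$. The BS selects up to $K$ sources per slot and forwards what it receives over lossy, delayed paths. The objective is the long-run AoI weighted by priorities $\alpha_i$. The main theorem of~\cite{ZK} bounds a Max-Weight policy with estimated ages by the Optimal Randomized Policy, and states the optimality ratio
\[
\rho=2+\frac{\sum_i\alpha_i\lambda_i^2\E[X_i^2]}{\sum_i\alpha_i}.
\]
This ratio is 3 for periodic traffic, up to 4 for Bernoulli traffic, and unbounded in general.

\vspace{0.5ex}\noindent\textbf{Challenge.}
No comparison with the Optimal Randomized Policy can give a ratio below 3. Without feedback, no policy that ignores repeated packets can go below 2, even in large networks (Proposition~\ref{prop:barrier}). A near-optimal policy must therefore use its transmissions to learn when packets are generated. This makes the problem a partially observed one, in which an optimal policy may rely on its whole past. It is also hard to combine policies designed for separate sources. When contention postpones a transmission, the BS may observe something different, and it cannot tell that this has happened.

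\vspace{0.5ex}\noindent\textbf{Main Contributions.}
Let $J^*$ be the optimum over all policies that use the information available at the BS, and let $\bar\alpha$ be the mean weight.
\begin{itemize}
\item We give a policy with weighted AoI at most $(1+\varepsilon)J^*+C\bar\alpha$ (Theorem~\ref{thm:main}). The constant $C$ is polynomial in $1/\varepsilon$, in the inverse of the smallest reliability $p_{\min}$, and in the roughness $\chi$ defined in Sec.~\ref{sec:model}. For fixed values of these three, the running time is polynomial. Uniform, Bernoulli and periodic generation all have $\chi\le1$. The ratio is at most $1+\varepsilon+2CK/N_{\rm eff}$, where $N_{\rm eff}=(\sum_i\sqrt{\alpha_i})^2/\sum_i\alpha_i$. All sources may differ, and periods and delays may grow with $N$.
\item The main tool is an imitation lemma (Lemma~\ref{lem:imitate}). For bounded $\chi$ and $1/p_{\min}$, it shows that the behavior of any policy toward an infrequently served source can be nearly reproduced with short memory and imprecise timing.
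\item For every network, we show that the Max-Weight policy of~\cite{ZK} is 3-optimal, even against a scheduler that knows all timestamps (Theorem~\ref{thm:three}). This removes the dependence of $\rho$ on the traffic, with no additive term.
\end{itemize}
We do not obtain a ratio close to 1 for small networks, where the additive term can dominate.

\vspace{0.5ex}\noindent\textbf{Related Work.}
With known ages, a ratio of 2 is classical when fresh packets are always available~\cite{KSM}, and Kadota and Modiano proved a ratio of 4 for Bernoulli arrivals~\cite{KM}. In a continuous-time non-preemptive model, Saurav and Vaze obtained $\max\{4,3+\max_i\lambda_i^2\mathrm{Var}(X_i)\}$ for renewal arrivals~\cite{SV}, and Saurav obtained 3 for Poisson arrivals~\cite{S}. Asymptotic optimality of Whittle's index has been studied for finitely many classes of generate-at-will sources with known ages~\cite{MKAE}.

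Under partial information, Liu et al.~\cite{LZGC} analyze Max-Weight with hidden Bernoulli arrivals. Zhu et al.~\cite{ZLLZ} give a zero-feedback lower bound for generate-at-will traffic and attain it in many cases. For Bernoulli traffic, they bound their policy by a randomized one. Banerjee and Ulukus~\cite{BU} give a 4-approximation for a rate-constrained generate-at-will system with delayed feedback. A sequel to~\cite{ZK} reduces the cost of estimation~\cite{ZK2}. We know of no earlier guarantee approaching 1 for renewal traffic with hidden timestamps.

Several ingredients are borrowed. Imposing capacity only in expectation is Whittle's relaxation~\cite{W}. Coupling a real system to a simulated one is in the spirit of Hong et al.~\cite{HXCW}. Measuring cost by waiting times, and serving unimportant items at random, follows work on data broadcast~\cite{KSY}. Our linear program uses the sequence form~\cite{vS}.

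Sec.~\ref{sec:model} sets up the model and Sec.~\ref{sec:lower} proves a lower bound. Sec.~\ref{sec:MW} treats the Randomized and Max-Weight policies. Sec.~\ref{sec:plans} proves the imitation lemma, and Sec.~\ref{sec:policy} gives the policy and the main theorem. Sec.~\ref{sec:final} concludes.

\section{Network Model}\label{sec:model}

Slots are indexed by $t=1,2,\ldots$. Source $i$ generates a packet in slot 1 and then after i.i.d.\ periods $X_i$, independently of the other sources. The PMF $f_i$ of $X_i$ is either supported on $\{1,\ldots,\bar x\}$ or geometric. Its mean is $1/\lambda_i$ and its standard deviation is $\sigma_i$. The source stores only its latest packet and may send it repeatedly. Let $\tau_i(t)$ be the last generation slot up to $t$, with $\tau_i(0)=0$. The system time is $z_i(t)=t-\tau_i(t)$. By the renewal-reward theorem, the time average of $\E[z_i(t)]$ is
\[
\bar z_i=(\lambda_i\E[X_i^2]-1)/2 .
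\]

In each slot the BS selects at most $K\le N$ sources, and $u_i(t)=1$ indicates such an \emph{attempt}. An attempt is \emph{received} by the BS with probability $p_i^S>0$. A received packet is \emph{delivered} with probability $p_i^D>0$, and then reaches its destination $\theta_i$ slots later. All channel outcomes are independent of each other and of packet generation. We date a delivery by the slot of its attempt. Write $p_i=p_i^Sp_i^D$ and $p_{\min}=\min_ip_i$.

\subsection{Age of Information and Waiting Times}

Let $s_i(t)$ be the last delivery slot before $t$, or 0 if there is none, and let $w_i(t)=\tau_i(t)-\tau_i(s_i(t))\ge0$. The AoI satisfies
\begin{equation}\label{eq:h}
h_i(t+\theta_i)=\theta_i+t-\tau_i(s_i(t))=\theta_i+z_i(t)+w_i(t).
\end{equation}
For weights $\alpha_i>0$, put $\bar\alpha=\frac1N\sum_i\alpha_i$, $\Theta=\frac1N\sum_i\alpha_i\theta_i$ and $Z=\frac1N\sum_i\alpha_i\bar z_i$. The Expected Weighted Sum AoI (EWSAoI) of a policy $\pi$ is
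\begin{equation}\label{eq:J}
J^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t\le T}\sum_i\alpha_i\E[h_i(t)]
=\Theta+Z+\limsup_{T\to\infty}\frac1{NT}\sum_{t\le T}\sum_i\alpha_i\E[w_i(t)].
\end{equation}

We omit the index $i$ when the source is fixed. For a slot $y$, let $a(y)$ be the first generation slot at or after $y$. Define the \emph{waiting time} $D(y)\ge1$ so that $a(y)+D(y)-1$ is the first delivery slot at or after $a(y)$. We write $x\wedge x'=\min\{x,x'\}$.

\begin{lemma}\label{lem:wait}
On every sample path and for all integers $T,M\ge1$,
\[
\sum_{t\le T}w(t)\le\sum_{y\le T}D(y),\qquad
\sum_{y\le T}D(y)\wedge M\le\sum_{t\le T+M}w(t)+Mz(T).
\]
\end{lemma}
\begin{proof}
The value $w(t)$ counts the slots $y$ with $\tau(s(t))<y\le\tau(t)$. This condition is equivalent to $a(y)\le t<a(y)+D(y)$. Sum over $t$, and note that exactly $z(T)$ slots $y\le T$ have $a(y)>T$.
\end{proof}

\subsection{Information at the Base Station}

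The BS knows the network parameters and the PMFs. At the end of a slot it knows which attempts were received. For each reception, a \emph{repeat flag} tells it whether the packet is the same as the previous one received from that source. As in~\cite{ZK}, every delivery is acknowledged with the timestamp of the packet after a feedback delay $\omega_i\in\{0,1,\ldots,\infty\}$. The acknowledgment of an attempt in slot $t$ can be used from slot $t+d_i+1$, where $d_i=\theta_i+\omega_i$. The case $\omega_i=\infty$ means no feedback.

Let $\Pi$ be the class of all randomized policies that use this history, and let $J^*=\inf_{\pi\in\Pi}J^\pi$. An \emph{informed} policy may also use all generation times and all past channel outcomes.

\subsection{Roughness of the Generation Laws}

Let $v_i=\frac12\sum_{x\in\mathbb Z}|f_i(x+1)-f_i(x)|$, the total variation distance between $X_i$ and $X_i+1$. The \emph{roughness} of the network is
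\[
\chi=\max_i\sigma_iv_i .
\]
It is always finite. It is large only if some PMF varies on a much finer scale than its own standard deviation.

\begin{lemma}\label{lem:renewal}
Each source has the following properties.
\begin{enumerate}
\item[(a)] $\max f\le v$ and $\lambda\le2v$. Hence $\lambda^2\E[X^2]\le1+4\chi^2$.
\item[(b)] Any $x$ consecutive slots contain at most $\lambda x+\lambda^2\E[X^2]$ generations in expectation. For every $t$, both $\E[z(t)]$ and $\E[a(t)-t]$ are at most $2\lambda\E[X^2]=4\bar z+2$.
\item[(c)] If $f$ is log-concave, then $\sigma v\le1$. This includes uniform, geometric and constant periods.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The PMF rises from 0 to its maximum and returns to 0, so $\max f\le v$. Subtracting an independent uniform variable on $(0,1)$ from $X$ gives a positive variable with density at most $v$. Its mean is at least $1/(2v)$.

(b) Lorden's inequality~\cite{Lo} bounds the mean overshoot of a renewal process over any level by $\lambda\E[X^2]$. With Wald's identity it gives the first claim. The period covering a fixed slot therefore has mean at most $\sum_xxf(x)(\lambda x+\lambda^2\E[X^2])=2\lambda\E[X^2]$.

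(c) A log-concave PMF is unimodal, so $v=\max f$. It also satisfies $\max f\le2/\sqrt{1+4\sigma^2}$~\cite{BMM}.
\end{proof}

\section{Lower Bound on the EWSAoI}\label{sec:lower}

Let $(\mu_i)$ attain the minimum in
\begin{equation}\label{eq:G}
G=\min\Big\{\frac1N\sum_i\frac{\alpha_i}{p_i\mu_i}:\ 0<\mu_i\le1,\ \sum_i\mu_i\le K\Big\}.
\end{equation}
The KKT conditions give $\sum_i\mu_i=K$ and $\mu_i=\min\{1,\sqrt{\alpha_i/(p_i\gamma)}\}$ for some $\gamma>0$. Consequently,
\begin{equation}\label{eq:KKT}
\frac{\alpha_i}{p_i\mu_i}\ge\gamma\mu_i\ \text{ with equality if }\mu_i<1,\qquad\text{and}\qquad\gamma K\le NG .
\end{equation}

\begin{theorem}\label{thm:lower}
Every informed policy $\pi$ satisfies $J^\pi\ge\Theta+\max\{Z,G/2\}$. In particular, $\Theta+Z+G\le3J^\pi$.
\end{theorem}
\begin{proof}
The bound $\Theta+Z$ follows from~\eqref{eq:J}. The other bound is the usual throughput argument~\cite{KSM,KM}. By~\eqref{eq:h}, $h_i(t+\theta_i)\ge\theta_i+t-s_i(t)$. If source $i$ has $n$ deliveries in $T$ slots, the Cauchy--Schwarz inequality gives $\sum_{t\le T}(t-s_i(t))\ge T^2/(2n+2)$. Let $x_i(T)$ be the expected fraction of these slots in which $i$ is selected. Then $\E[n]=p_ix_i(T)T$, and Jensen's inequality gives
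\[
\frac1T\sum_{t\le T}\E[t-s_i(t)]\ge\frac1{2(p_ix_i(T)+1/T)} .
\]
Every limit point of $x(T)$ lies in $[0,1]^N$ and has sum at most $K$. The claim follows from~\eqref{eq:G}.
\end{proof}

The lower bound $L_B$ of~\cite{ZK} depends on $X_i$ only through its mean, so it can be smaller than $Z$ by an arbitrary factor. For this reason we state our ratios against optimal policies and not against $L_B$.

\section{Randomized and Max-Weight Policies}\label{sec:MW}

The Optimal Randomized Policy $R$ selects $K$ sources independently in each slot, with marginal probabilities $\mu_i$. Let $\hat w_i(t)$ be the conditional mean of $w_i(t)=h_i(t+\theta_i)-z_i(t)-\theta_i$ given the observations of the BS. The Max-Weight policy $MW$ of~\cite{ZK} selects the $K$ largest values of $\alpha_i\hat w_i(t)/\mu_i$.

\begin{theorem}\label{thm:three}
For every network and every informed policy $\pi$,
\[
J^{MW}\le J^R=\Theta+Z+G\le3J^\pi .
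\]
\end{theorem}
\begin{proof}
Under $R$, each $D_i(y)$ is geometric with mean $1/(p_i\mu_i)$. Lemma~\ref{lem:wait}, with $T\to\infty$ and then $M\to\infty$, gives the equality. The last inequality is Theorem~\ref{thm:lower}.

The first inequality is the drift comparison of~\cite{ZK}, which we recall. The quantity $z_i+w_i\ge0$ starts at 1, gains 1 in every slot, and loses $w_i(t)$ at a delivery. Hence $\sum_{t\le T}\E[u_i(t)\hat w_i(t)]\le(T+1)/p_i$. Since $(\mu_i)$ is an average of feasible selections, $MW$ has $\sum_iu_i\alpha_i\hat w_i/\mu_i\ge\sum_i\alpha_i\hat w_i$ in every slot. Therefore $\sum_{t\le T}\sum_i\alpha_i\E[w_i(t)]\le(T+1)NG$.
\end{proof}

The next example shows that a ratio close to 1 requires real use of the repeat flags.

\begin{proposition}\label{prop:barrier}
Let $K=1$, $\alpha_i=p_i=1$, $\theta_i=0$ and $\omega_i=\infty$. Let $X_i=N+1$ with probability $\eta\in(0,1)$ and $X_i=N$ otherwise, which is a log-concave law. As $\eta\to0$ and then $N\to\infty$, we have $J^*/N\to1/2$ and $J^R/N\to3/2$. Every $\pi\in\Pi$ that ignores the repeat flags has $J^\pi\ge N-1/2$.
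\end{proposition}
\begin{proof}
Here $G=N$ and $(N-1)/2\le Z\le N/2$. This gives $J^R$ and $J^*\ge N/2$.

If $\pi$ ignores the flags, then $s(t)$ is independent of packet generation, and $h(t)=t-s(t)+z(s(t))$. By aperiodicity, $\E[z(s)]\to\bar z$ as $s\to\infty$. If $J^\pi$ is finite, then $s(t)\to\infty$ almost surely. The proof of Theorem~\ref{thm:lower} now gives $J^\pi\ge G/2+Z$.

To bound $J^*$ from above, use blocks of $N^4$ slots. Start each block by polling the sources in turn, each in consecutive slots until its packet changes. This takes at most $N(N+2)$ slots and reveals a generation slot of each source. Sort these slots modulo $N$ as $\phi_1\le\cdots\le\phi_N$, and let $\delta=\max_k|\phi_k-k|$. For the rest of the block, serve the $k$th source in the slots congruent to $k+\delta$ modulo $N$.

All ages are $O(N^2)$ at all times. For late blocks, as $\eta\to0$, the unsorted phases become independent and uniform, and the probability that a period $N+1$ meets the block vanishes. Without such a period, each regular service carries a packet with system time at most $2\delta$. The limiting average age is thus at most $N/2+2\E[\delta]+O(1)$. Finally, $\E[\delta]=o(N)$ by the Glivenko--Cantelli theorem.
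\end{proof}

\section{Single-Source Plans and Estimation of Generation Times}\label{sec:plans}

\subsection{Time Scales}

Fix a power of two $L\ge\max\{16,1/p_{\min},\chi\}$. From now on, $O(\cdot)$ hides only absolute constants. We make no attempt to optimize exponents. Let $\ell_i$ be the least power of two that is at least $1/(p_i\mu_i)$, and set
\[
m=L^{80},\qquad b=m^3,\qquad M_i=L^2\ell_i,\qquad H_i=L^{70}\ell_i .
\]
Call source $i$ \emph{planned} if
\begin{equation}\label{eq:planned}
\ell_i\ge m^9,\qquad\bar z_i\le L^2\ell_i,\qquad\mu_i\ge1/(L^2N).
\end{equation}
The other sources will simply be served at random. A planned source has $\mu_i<1$, so~\eqref{eq:KKT} gives $\alpha_i\ell_i^2\le4\gamma/p_i$. We record
\begin{equation}\label{eq:scales}
\sum_i\frac1{\ell_i}\le K,\qquad\sum_i\alpha_i\ell_i\le2NG,\qquad\alpha_iM_iH_i\le4L^{73}\gamma\ \text{ for planned }i.
\end{equation}

Partition time into \emph{rounds} of $m$ slots and into \emph{cells} of $b$ slots. For each planned source, also partition it into \emph{frames} of $H_i$ slots. An \emph{epoch} is a frame of the largest length. All lengths are powers of two, so these partitions are nested.

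\subsection{Plans}

A \emph{plan} controls one source during one frame $F$, starting with no observations. At the beginning of each cell it decides, possibly at random, whether to make one attempt in that cell. We call this attempt a \emph{probe}. A plan makes at most $m$ probes.

Plans are evaluated \emph{in isolation}. There, a probe takes place in the first slot of a uniformly random round of its cell, and the plan is not told which round. For a probe in cell $c$, the plan obtains two reports.
\begin{itemize}
\item At the beginning of cell $c+1$, it learns whether the probe was received. If so, it learns whether the packet differs from the previous one received by this plan, when there is one.
\item At the beginning of cell $c+\lceil d/b\rceil+1$, it learns whether the probe was delivered and, if so, the timestamp. A timestamp inside cell $c$ is reported only as ``current'', and one before $F$ only as ``old''.
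\end{itemize}
For $y\in F$, consider the first cell that begins at or after $a(y)$ and contains a delivered probe of the plan. Define $\hat D(y)$ so that $a(y)+\hat D(y)-1$ is the last slot of this cell, with $\hat D(y)=\infty$ if there is no such cell. The \emph{cost} of the plan is
\[
V=\sum_{y\in F}\hat D(y)\wedge M\le MH .
\]
All probabilities for a plan refer to the unconditional law of the generation process.

\subsection{Imitating an Arbitrary Policy}

For $\pi\in\Pi$ and a set $I$ of slots, let $n^\pi(I)$ be the expected number of attempts that $\pi$ gives to the source during $I$. Let $I_c$ consist of the $(L+1)m$ cells preceding cell $c$.

\begin{lemma}\label{lem:imitate}
Let $\pi\in\Pi$. For every planned source and every sufficiently late frame $F$, there is a plan such that
\begin{align}
\PP(\text{probe in cell }c)&\le\Big(1+\frac1L\Big)\frac{n^\pi(I_c)}{Lm}+\frac b{L\ell}\qquad\text{for every cell $c$ of $F$},\label{eq:load}\\
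\E[V]&\le\sum_{y\in F}\E[D^\pi(y)\wedge M]+\frac{2MH}m\,n^\pi(F)+O\Big(\frac{H\ell}L\Big).\label{eq:cost}
\end{align}
\end{lemma}

The plan first locates one generation slot approximately. It then invents a past consistent with what it has seen, and follows a private simulation of $\pi$. The lemma asserts only existence, so this simulation need not be efficient.

\begin{proof}
Let $\X$ denote the real generation process of the source.

\emph{Step 1: Search.} Let $\Delta=\ell/L^{60}$, which is a multiple of $b$. Pick a cell uniformly from the first $H/L^3$ slots of $F$. Probe in this cell and in every $(\Delta/b)$th cell after it. Stop when a received packet differs from the previous one, or after $L^{66}$ probes. Let $s$ be the last slot of the last cell probed. Acknowledgments of these probes are ignored. Each cell contains a search probe with probability at most $L^{66}\cdot L^3b/H=b/(L\ell)$.

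Let $r$ be the first generation slot after the first reception, or after $s$ if nothing is received. The search \emph{succeeds} if it sees a change of packet and the cells of its last two receptions lie in $(s-L^5\Delta,s]$. In that case $r$ lies in this interval too.

To bound the probability of failure, imagine that the probes continue forever. The first reception takes $O(L\Delta)$ slots in expectation, since $p^S\ge1/L$. The next generation takes a further $O(L^2\ell)$ slots, by Lemma~\ref{lem:renewal}(b) and~\eqref{eq:planned}. The numbers of consecutive failed probes just before and just after that generation are dominated by geometric variables of mean at most $L$. By Markov's inequality, the search fails with probability $O(L^{-4})$.

The record of the search is determined by $r$ and by variables independent of $\X$. Given these variables, $r$ is a stopping time. So the periods after $r$ are i.i.d.\ and independent of the record and of $\X$ up to $r$. The plan now privately draws $(\X^\circ,r^\circ)$ from the conditional law of $(\X,r)$ given the record. Unconditionally, this pair has the law of $(\X,r)$. After a successful search, $r^\circ\in(s-L^5\Delta,s]$. After a failed search, the plan stops.

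\emph{Step 2: A reference run.} In Step 3 we construct a process $\X'$ with the law of $\X$. Draw in advance an independent i.i.d.\ sequence of channel outcomes, whose $k$th term is used for the $k$th probe after the search. The \emph{reference run} is a run of $\pi$ on the whole network from slot 1, defined as follows. Our source generates according to $\X'$. Its $k$th attempt after slot $s$ uses the $k$th term of the same sequence. All remaining randomness is drawn privately by the plan.

Given $\X'$ and $s$, the channel outcomes are independent with the correct probabilities. The reference run therefore has exactly the law of a true run of $\pi$. Write $a'$ and $D'$ for its versions of $a$ and $D$. Let $t_1<t_2<\cdots$ be its attempts for our source after $s$.

The plan draws an independent $U$, uniform on $\{0,\ldots,Lm-1\}$. It aims to probe in those of the cells
\[
c_k=\lceil t_k/b\rceil+2k+U,\qquad1\le k\le m/2,
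\]
that belong to $F$. These cells are strictly increasing, and
\begin{equation}\label{eq:lag}
\text{cell $c_k$ is contained in }(t_k,\,t_k+m^5].
\end{equation}
The reports arrive in time for this. Suppose that $k-1$ of these probes have been made. To decide whether $c_k=c$, the plan needs the reference run only until its $k$th attempt or slot $(c-2k-U)b$, whichever comes first. If the acknowledgment of an attempt $j<k$ is usable by then, we have $\lceil t_j/b\rceil+\lceil d/b\rceil\le c-2k-U+1$. Hence $c_j+\lceil d/b\rceil+1\le c$, as required.

\emph{Step 3: Choice of $\X'$.} For a shift $\kappa\in\{0,\ell/L\}$, call a slot $y$ \emph{matched} if
\[
a(y)\le a'(y+\kappa)\le a(y)+2\ell/L .
\]
We construct $\X'$, $\kappa$ and an event $\mathcal A$ of probability $1-O(L^{-4})$, on which the search succeeds, with two properties.
\begin{enumerate}
\item[(i)] On $\mathcal A$, the plan computes from its reports the correct observations for the reference run. It therefore probes exactly in the intended cells.
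\item[(ii)] The number of unmatched $y\in F$ with $y>s$, counted only on $\mathcal A$, has expectation $O(H/L^3)$.
\end{enumerate}

\emph{Case 1: frequent generation, $\lambda\ge L^6/\ell$.} Take $\X'=\X^\circ$ and $\kappa=\ell/L$, and let $\mathcal A$ be the success of the search. The plan knows $\X'$ and needs only the channel outcomes from its reports, so (i) holds. By Lemma~\ref{lem:renewal}, both $a(y)-y$ and $a'(y+\kappa)-(y+\kappa)$ have mean at most $2(1+4L^2)/\lambda=O(\ell/L^4)$. Each exceeds $\kappa$ with probability $O(L^{-3})$. If neither does, $y$ is matched. This proves (ii).

\emph{Case 2: nearly periodic generation, $\lambda<L^6/\ell$ and $v>L^{51}/\ell$.} Here $\sigma\le L/v\le\ell/L^{50}$. Let $n=2L^{76}$ and $\delta=\ell/L^{10}$. Let $r=r_0<r_1<\cdots$ be the real generation slots from $r$ on. Kolmogorov's inequality gives
\[
\PP\Big(\max_{k\le n}|r_k-r-k/\lambda|>\delta\Big)\le n\sigma^2/\delta^2\le2L^{-4}.
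\]
The same holds for the slots $r_k^\circ$ of $\X^\circ$. Outside these two events, and if the search succeeds, $|r_k-r_k^\circ|\le3\delta$ for all $k\le n$. Also, $r_n$ lies beyond $F$, because $n/\lambda>2H$.

Let $g$ be the greatest common divisor of the support of $f$, and let $\xi\ge0$ be the largest multiple of $g$ that is at most $3\delta$. Each difference $r_k-r_k^\circ$ is a multiple of $g$. Hence
\begin{equation}\label{eq:shift}
r_k\le r_k^\circ+\xi\le r_k+6\delta\qquad(0\le k\le n).
\end{equation}
Restrict $\X^\circ+\xi$ and $\X$ to the slots from the beginning of $F$ on. Since $g$ divides $\xi$, the discrete renewal theorem shows that their laws are within $L^{-4}$ in total variation if $F$ is late enough. By maximal coupling, the plan can draw $\X'$ with the law of $\X$ so that it equals $\X^\circ+\xi$ on these slots, except with probability $L^{-4}$.

Let $\mathcal A$ exclude all these failures, and take $\kappa=0$. The plan knows $\X'$, so (i) holds. By~\eqref{eq:shift}, every $y\in(r_{k-1}+6\delta,r_k]$ has $a(y)=r_k$ and $a'(y)=r_k^\circ+\xi$, and so is matched. At most $6\delta n=O(H/L^4)$ slots remain, which proves (ii).

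\emph{Case 3: smooth generation, $\lambda<L^6/\ell$ and $v\le L^{51}/\ell$.} Now the plan will not know $\X'$. After a failed search, put $\X'=\X^\circ$. Otherwise, let $\X'$ agree with $\X^\circ$ up to $r^\circ$. Conditionally on this past, the record and $r$, couple its next generation slot $r^\circ+X'$ maximally with the real one $r+X$, where $X'$ has PMF $f$. Let the later periods of $\X'$ equal the later real periods.

The periods of $\X'$ after $r^\circ$ are i.i.d.\ and independent of its past and of the record. So $\X'$ has the law of $\X$. The coupling fails with probability at most $|r-r^\circ|v\le L^5\Delta v\le L^{-4}$. Likewise, $\PP(X\le L^5\Delta)\le L^{-4}$. Outside these events, $\X$ has no generation in $(r,s]$, $\X'$ has none in $(r^\circ,s]$, and the two processes coincide after $s$.

We also exclude the event that a generation slot of $\X'$ in $F$ lies in $(t_k,t_k+m^5]$ for some $k\le m/2$. To bound its probability, consider the $j$th generation of $\X'$ from $r^\circ$ on. Condition on $s$ and on all inputs to the reference run except the periods after this generation. The policy $\pi$ is non-anticipative. Until the next generation, its attempts are those it would make if no further packet were ever generated. The next generation therefore has to avoid a fixed set of at most $m^6$ slots, and it fails to do so with probability at most $m^6v$. By Lemma~\ref{lem:renewal}, $F$ contains at most $2vH+1+4L^2=O(L^{121})$ generations in expectation. Summing over $j$ and using $\ell\ge m^9$, the excluded event has probability
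\[
O(L^{121}\cdot m^6\cdot L^{51}/m^9)=O(L^{-68}).
\]

Let $\mathcal A$ exclude all these failures. On $\mathcal A$, by~\eqref{eq:lag}, the $k$th probe and the $k$th reference attempt carry the same timestamp, provided we identify $r$ with $r^\circ$. This timestamp is neither ``current'' nor ``old''. The last packet received during the search is the one generated at $r$.

The plan acts as follows. It simulates $\pi$ up to $s$, assuming no generation in $(r^\circ,s]$. It treats received packets as the packet of $r^\circ$ until a report shows a change. From then on it passes the reported flags to $\pi$. It also passes on the acknowledgments, replacing timestamps that are at most $s$ by $r^\circ$. If a report cannot be interpreted in this way, it stops. On $\mathcal A$ all these observations are correct, so (i) holds. With $\kappa=0$, every $y>s$ is matched, so (ii) holds.

\emph{Step 4: Load.} Outside $\mathcal A$, the plan may probe in unintended cells without noticing. Many sources could do so in the same cell, so we add a stopping rule.

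Let $Y_c$ indicate that the plan built so far makes a probe after the search in cell $c$. Let $Y'_c$ indicate that $c$ is one of the intended cells $c_k$. By (i), the sequences $Y$ and $Y'$ differ with probability $\beta=O(L^{-4})$. Before acting in cell $c$, the plan knows the value $\zeta$ of the prefix $Y_{\le c}$. It now stops for good if
\[
\PP(Y_{\le c}=\zeta)>(1+1/L)\,\PP(Y'_{\le c}=\zeta).
\]
Let $\mathcal E$ be the set of sequences with such a prefix. Splitting by the first such prefix gives $\PP(Y\in\mathcal E)\ge(1+1/L)\PP(Y'\in\mathcal E)$. The two probabilities differ by at most $\beta$. So the rule is triggered with probability at most $(L+1)\beta=O(L^{-3})$.

Summing over the prefixes that pass the test, the plan makes a probe after the search in cell $c$ with probability at most $(1+1/L)\PP(Y'_c=1)$. The event $c_k=c$ requires $t_k\in I_c$ and one particular value of $U$. Since $U$ is independent of the reference run, $\PP(Y'_c=1)\le n^\pi(I_c)/(Lm)$. Adding the search probes gives~\eqref{eq:load}. The total number of probes is at most $L^{66}+m/2\le m$.

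\emph{Step 5: Cost.} Suppose that $\mathcal A$ holds, the stopping rule is not triggered, and the reference run makes at most $m/2$ attempts for our source in $F$. This fails with probability at most $O(L^{-3})+2n^\pi(F)/m$, and in that case we use $V\le MH$.

Let $e$ be the last slot of $F$. Take a matched $y>s$ with $a(y)\le e-2M$, and note that $y+\kappa\in F$. If $D'(y+\kappa)<M$, the reference run delivers in a slot $t_k=a'(y+\kappa)+D'(y+\kappa)-1\ge a(y)$. By~\eqref{eq:lag} and $m^5\le\ell/L$, cell $c_k$ lies in $F$. Its probe has the same channel outcome, so it is delivered. Whether or not $D'(y+\kappa)<M$, we obtain
\[
\hat D(y)\wedge M\le D'(y+\kappa)\wedge M+3\ell/L .
\]
Every other slot of $F$ costs at most $M$. There are $O(H/L^3)$ slots $y\le s$. In expectation, there are $O(H/L^3)$ unmatched slots by (ii), and $2M+\E[z(e-2M)]=O(L^2\ell)$ slots with $a(y)>e-2M$. Since $M/L^3=\ell/L$ and $D'$ has the law of $D^\pi$, summing gives~\eqref{eq:cost}.
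\end{proof}

\section{Planning Policy with Estimation}\label{sec:policy}

For each epoch, consider the problem of choosing a plan for every planned source $i$ and every one of its frames $F$ in that epoch:
\begin{equation}\label{eq:LP}
\min\ \sum_i\sum_F\alpha_i\E[V_{i,F}]\qquad\text{s.t.}\quad\sum_i\PP(i\text{ probes in }c)\le\Big(1-\frac2L\Big)bK\quad\text{for every cell }c .
\end{equation}
The problem is feasible, since plans may stay idle. It does not depend on anything the BS has observed. Having one constraint per cell allows for periodic sources that generate in the same slots. Algorithm~\ref{alg} defines the Planning Policy $P$.

\begin{algorithm}
\caption{Planning Policy $P$}\label{alg}
\begin{algorithmic}[1]
\STATE Reserve every $L$th slot, and run the Optimal Randomized Policy in the reserved slots.
\STATE Before each epoch, solve~\eqref{eq:LP}. Run the resulting plans with independent randomness.
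\STATE When a plan decides to probe in a cell, place a request in a uniformly random round of that cell.
\STATE In each round, serve as many requests as possible, up to $(1-1/L)mK$, in the unreserved slots. Reject the others.
\STATE Give each plan the reports of its own probes. A plan whose request is rejected stays idle until its frame ends.
\end{algorithmic}
\end{algorithm}

Requests in one round belong to distinct sources, so Step 4 of the algorithm is feasible. The packets of two probes differ exactly when some reception after the first, up to and including the second, is not a repeat. The BS can therefore produce all the reports, and $P\in\Pi$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0\ge16$ with the following property. Let $\varepsilon\in(0,1]$, and consider any network of Sec.~\ref{sec:model}, with any feedback delays or no feedback. Let $L$ be the least power of two that is at least $\max\{c_0/\varepsilon,1/p_{\min},\chi\}$. Then
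\begin{equation}\label{eq:main}
J^*\le J^P\le(1+\varepsilon)J^*+L^{721}\bar\alpha\le\Big(1+\varepsilon+\frac{2L^{721}K}{N_{\rm eff}}\Big)J^*,
\end{equation}
where $N_{\rm eff}=(\sum_i\sqrt{\alpha_i})^2/\sum_i\alpha_i$. For fixed $L$, the policy uses a number of arithmetic operations per slot that is polynomial in $N$ and $\bar x$. If all inter-generation laws are log-concave, $L$ depends only on $\varepsilon$ and $p_{\min}$.
\end{theorem}

\begin{proof}
Let $T$ be a multiple of the epoch length. Let $W(T)$ be the sum of the optimal values of~\eqref{eq:LP} over the epochs up to $T$. If no source is planned, set $W(T)=0$.

\emph{Step 1: Value of the program.} Fix $\pi\in\Pi$ and a late epoch. Since $\sum_in_i^\pi(I_c)\le(L+1)mbK$, \eqref{eq:load} and~\eqref{eq:scales} show that the plans of Lemma~\ref{lem:imitate} place an expected load of at most $(1+4/L)bK$ on each cell.

To reduce this load, we mix in a \emph{sparse plan}. It probes once every $\lceil2/(\mu_ib)\rceil$ cells, with a uniform phase, and makes fewer than $m$ probes. Together, the sparse plans place a load of at most $bK/2$ on each cell. If a sparse plan continued forever, $\hat D(y)$ would have mean $O(\ell_i)$. The end of the frame affects $\hat D(y)\wedge M_i$ for only $O(L^2\ell_i)$ slots in expectation. Its expected cost is therefore $O(H_i\ell_i)$.

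Use the sparse plan with probability $14/L$, and the plan of Lemma~\ref{lem:imitate} otherwise. The load is then at most $(1-3/L)bK$, so the mixture is feasible. The finitely many early epochs contribute a bounded amount. Summing~\eqref{eq:cost} and using~\eqref{eq:scales},
\[
W(T)\le\sum_i\sum_{y\le T}\alpha_i\E[D_i^\pi(y)\wedge M_i]+\frac{8L^{73}\gamma KT}m+O\Big(\frac{NGT}L\Big)+o(T).
\]
Now apply $\gamma K\le NG$, Lemmas~\ref{lem:wait} and~\ref{lem:renewal}(b), and~\eqref{eq:J}. Since $W(T)$ does not depend on $\pi$, we may take the infimum over $\pi$:
\begin{equation}\label{eq:value}
\Theta+Z+\limsup_{T\to\infty}\frac{W(T)}{NT}\le J^*+O(G/L).
\end{equation}

\emph{Step 2: Contention.} Every served probe has a fresh channel outcome, so we may draw these outcomes in advance for each source and cell. Alongside $P$, run each plan in isolation with the same generation process, private randomness, choices of rounds and channel outcomes. The isolated runs of different sources are independent. Their expected total weighted cost is $W(T)$.

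Call an isolated probe \emph{fragile} if its round contains the first or the last generation slot of its source in that cell. The round is chosen uniformly after the decision to probe, so a probe is fragile with probability at most $2m/b=2/m^2$. Call a frame fragile if it contains such a probe. By the constraints of~\eqref{eq:LP}, at most $2KT/m^2$ frames are fragile in expectation.

The reports depend on the slot of a probe only through its position relative to the first and last generation slots in its cell. For flags, this is because different probes lie in different cells. For timestamps, it is because those in the cell of the probe are reported as ``current''. By induction, in a frame that is not fragile, the real plan makes the same requests as its isolated run until a request is rejected.

Let $S$ be the number of isolated probes in a given round. It is a sum of independent Bernoulli variables with mean at most $(1-2/L)mK$. The inequality $(x-x_0)^+\le x^2/(4x_0)$, with $x=S-\E[S]$ and $x_0=mK/L$, gives
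\[
\E\big[(S-(1-1/L)mK)^+\big]\le L/4 .
\]
The number of rejections in the round is at most this excess plus the number of real requests from fragile frames. Each frame makes at most $m$ requests. Hence the expected number of frames that are fragile or suffer a rejection is at most
\[
\frac{LT}{4m}+(m+1)\frac{2KT}{m^2}=O\Big(\frac{LKT}m\Big).
\]
Each such frame contributes at most $\alpha_iM_iH_i\le4L^{73}\gamma$ to the sum below. In every other frame, $D_i^P(y)\le\hat D_i(y)$. Therefore
\begin{equation}\label{eq:real}
\sum_{i\text{ planned}}\ \sum_{y\le T}\alpha_i\E[D_i^P(y)\wedge M_i]\le W(T)+O(NGT/L).
\end{equation}

\emph{Step 3: Long waits and unplanned sources.} Because of the reserved slots, $D_i^P(y)$ is at most $L$ times a geometric variable with mean $1/(p_i\mu_i)\le\ell_i$. For a planned source this gives
\[
\E[(D_i^P(y)-M_i)^+]\le L\ell_ie^{-L}\le\ell_i/L,
\]
which adds at most $2G/L$ to the EWSAoI.

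An unplanned source adds at most $L\alpha_i/(Np_i\mu_i)$, and it violates one of the conditions in~\eqref{eq:planned}. Those with $\ell_i<m^9$ add at most $Lm^9\bar\alpha=L^{721}\bar\alpha$ in total. Those with $\bar z_i>L^2\ell_i$ add at most $Z/L$. By~\eqref{eq:KKT}, those with $\mu_i<1/(L^2N)$ add at most $\gamma/(LN)\le G/L$.

Combining these bounds with~\eqref{eq:J}, Lemma~\ref{lem:wait}, \eqref{eq:value} and~\eqref{eq:real} yields
\[
J^P\le J^*+O\big((Z+G)/L\big)+L^{721}\bar\alpha .
\]
By Theorem~\ref{thm:lower}, $Z+G\le3J^*$. A large enough $c_0$ therefore gives the middle inequality of~\eqref{eq:main}. The Cauchy--Schwarz inequality gives $G\ge(\sum_i\sqrt{\alpha_i})^2/(NK)=\bar\alpha N_{\rm eff}/K$. Together with $J^*\ge G/2$, this proves the last inequality.

\emph{Step 4: Computation.} By~\eqref{eq:planned}, $H_i\le2L^{73}N$ for every planned source. A history of a plan consists of the current cell, at most $m$ probed cells, and their reports. There are $(NL)^{O(m)}$ histories.

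For each history and action, introduce a variable for the probability that the choices of the plan follow this history and then this action, when it is fed the reports in the history. This is the sequence form~\cite{vS}. The variables of any plan satisfy linear flow equations, and every nonnegative solution of these equations defines a plan. Probe probabilities and expected costs are linear in the variables. So~\eqref{eq:LP} is a linear program of size $(NL)^{O(m)}$.

Each coefficient is a sum over the rounds, channel outcomes and timestamps of at most $m$ probes, and over $y$ and $a(y)$. Each term is computed by a renewal recursion from $f_i$ and the law of the first generation slot in the frame. That law can be maintained with $O(\bar x)$ operations per source and slot, and it is explicit for geometric periods. The solution in Step 1 has slack $bK/L$ in every capacity constraint. We may therefore round the coefficients upward to polynomially many bits, after dividing the objective by $\gamma$, without affecting the estimates above. The rounded program is solvable in polynomial time.
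\end{proof}

\begin{remark}
The two guarantees can be combined. Use $P$ if $\Theta+Z+G\ge3L^{721}\bar\alpha/\varepsilon$, and use $MW$ otherwise. By Theorems~\ref{thm:lower}, \ref{thm:three} and~\ref{thm:main}, the ratio is at most $1+2\varepsilon$ in the first case and at most 3 in every network.
\end{remark}

\section{Final Remarks}\label{sec:final}

We improved the optimality ratio of~\cite{ZK} in two ways. In every network, the traffic-dependent ratio $\rho$ can be replaced by 3. With bounded roughness and reliabilities bounded away from zero, a polynomial-time policy comes within a factor $1+\varepsilon$ and an additive constant of the best policy available to the BS. This holds whether feedback is immediate, delayed or absent.

The second result is a statement about approximability, and its constants rule out direct implementation. Three questions remain open. Can the additive term be removed? Can the dependence on the roughness and on $p_{\min}$ be removed? Is there a simple index rule with the same limiting ratio?

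\end{document}
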